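\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\state}[2]{\bigskip\textsc{#1:} \textit{#2}\bigskip}

\begin{document}

\title{First Step Accuracy and Remainder Rates:\\
A Lower Bound for Separately Trained Nuisance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly robust estimators are usually built from two first steps that are
trained separately, each without the response variable of the other. Newey and
Robins (2018) obtained fast remainder rates from undersmoothed spline first
steps. We ask whether more accurate first steps could do as well. Let the
nuisance functions be H\"older of orders $s_\gamma$ and $s_\alpha$ in $r$
variables. We consider the expected conditional covariance, the mean with
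randomly missing data, and other average linear functionals that satisfy a
richness condition. We show that separately trained first steps with errors of
order $\sqrt{K/n}$ force a remainder of order at least
$\sqrt{n}K^{-(s_\gamma+s_\alpha)/r}$. This holds when that term dominates the
Newey--Robins rate, $K$ is at least the rate optimal number of series terms,
and $K\ln(K)/n\to0$. The bound allows any learning algorithms and any sample
splitting, and it is attained when $K\le n^{1-\epsilon}$. It follows that
separately trained, rate optimal first steps can give a root-n consistent
doubly robust estimator if and only if $\max\{s_\gamma,s_\alpha\}\ge r/2$,
although $s_\gamma+s_\alpha>r/2$ suffices for efficient estimation. The proof
treats the estimator as a communication protocol between its first steps.

\medskip
Keywords: Semiparametric estimation, cross-fitting, undersmoothing, lower
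bounds, strong data processing.
\end{abstract}

\section{Introduction}

Many semiparametric estimators combine two nonparametric first steps, such as
an outcome regression and a propensity score. The two are usually trained
separately. One algorithm is given covariates and outcomes, another is given
covariates and treatments, and each is tuned to predict well. Newey and Robins
(2018) showed that faster remainder rates are available from first steps that
predict less well. They cross-fit regression splines with more terms than is
best for prediction. For the expected conditional covariance this gives an
efficient estimator under the minimal smoothness condition of Robins et al.
(2009). It is natural to ask whether the loss of accuracy is a defect of
splines that a better algorithm would avoid.

We show that no separately trained algorithms avoid it. We consider plug-in and
doubly robust estimators when the nuisance functions are H\"older of orders
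$s_\gamma$ and $s_\alpha$ in $r$ variables. The functionals are the expected
conditional covariance, the mean with data missing at random, and other average
linear functionals that satisfy a richness condition. The first steps may be
nonlinear, randomized, and tuned on their own data. Over a range of accuracies
specified below, the remainder can be no smaller than the bias of splines with
the same accuracy. Thus the lower bound \emph{increases} as the first steps
become more accurate. For doubly robust estimators we show that the bound is
attained at polynomial first step rates, with no smoothness condition on the
regressor density.

One consequence is an exact condition for rate optimal first steps. If they are
separately trained, they can give a root-n consistent doubly robust estimator
if and only if $\max\{s_\gamma,s_\alpha\}\ge r/2$. They can give a remainder
rate that goes to zero if and only if this inequality is strict, which is the
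condition for one of the two H\"older balls to be a Donsker class.
Cross-fitting removes Donsker conditions on the \emph{estimators}, as in
Chernozhukov et al. (2018). With such first steps it cannot remove a Donsker
condition on the \emph{model}.

The closest earlier work is McGrath and Mukherjee (2022). They found the exact
order of the bias of several estimators of the expected conditional covariance
that use wavelet projection first steps, and showed that prediction optimal
resolutions fail when smoothness is low. The rate in our doubly robust bound is
the one they found for double sample splitting. Our contribution is to show
that it binds every pair of separately trained algorithms, in probability
rather than in expectation, and for a class of functionals. McClean et al.
(2024) give upper bounds for undersmoothed linear smoothers, and McGrath et al.
(2025) study the tuning of ridge regression. Bickel and Ritov (2003) showed
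that a rate optimal estimator cannot be plugged efficiently into a very large
set of linear functionals. Derumigny and Schmidt-Hieber (2023) give
bias-variance trade-offs that hold for all estimators of one function. Our
plug-in result is in the spirit of these two papers. The doubly robust case
needs a different argument, because the errors of two first steps might offset
each other.

Our question also differs from that of Balakrishnan, Kennedy, and Wasserman
(2023) and Jin and Syrgkanis (2024). They show that the product of the two
first step errors cannot be improved on when nothing is known about the
nuisance functions except their distance from given first steps. Under H\"older
smoothness the product can be improved on. We determine what the improvement
costs.

The proof combines the correlated priors of Robins et al. (2009) with two ideas
from communication complexity. One is that an inner product of short vectors
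can be approximated from a short message, as in Kremer, Nisan, and Ron (1999).
The other is that a short message cannot reveal a weak correlation, as in
Ahlswede and Csisz\'ar (1986) and Hadar et al. (2019).

Section 2 outlines the argument. Section 3 describes the functionals and
estimators. Sections 4 and 5 give the results for plug-in and doubly robust
estimators. Section 6 shows that neither separate training nor the richness
condition can be dropped. Proofs are in the Appendix.

To state the problem precisely, let $z_1,...,z_n$ be i.i.d. and let $\psi$ be
the influence function for a parameter $\beta_0$. An estimator $\hat\beta$ has
remainder rate $\Delta_n$ on a model if, at every distribution in the model,
\begin{equation}
R_n=\sqrt n(\hat\beta-\beta_0)-\frac1{\sqrt n}\sum_{i=1}^n\psi(z_i)
=O_p(\Delta_n). \label{rem}
\end{equation}
The sequence $\Delta_n$ is the same for all distributions. It need not go to
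zero, and the $O_p$ need not be uniform. With $\zeta_\gamma=s_\gamma/r$ and
$\zeta_\alpha=s_\alpha/r$, the fast rate of Newey and Robins (2018) for $K$
spline terms is
\[
\Delta_n^*(K)=\sqrt nK^{-\zeta_\gamma-\zeta_\alpha}+K^{-\zeta_\gamma}
+K^{-\zeta_\alpha}+\sqrt{K/n}.
\]
An undersmoothed spline has root mean square error of order $\sqrt{K/n}$. We
use this relation to give $K$ a meaning for any algorithm. The question is
whether first steps with errors $O_p(\sqrt{K/n})$ can have a remainder rate
faster than $\Delta_n^*(K)$ when the first term of $\Delta_n^*(K)$ dominates.

\section{First Step Accuracy and Remainder Rates}

This Section is an informal outline for the expected conditional covariance
$\beta_0=E[Cov(a,y|x)]$. Let $\gamma_0(x)=E[y|x]$ and $\alpha_0(x)=-E[a|x]$.
The doubly robust estimator averages
$[a_i+\tilde\alpha(x_i)][y_i-\hat\gamma(x_i)]$. The main part of its remainder
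is $-\sqrt n\langle\hat\gamma-\gamma_0,\tilde\alpha-\alpha_0\rangle_n$, where
$\langle\cdot,\cdot\rangle_n$ is the sample average of a product.

Suppose that both first steps have errors of order $\rho=\sqrt{K/n}$. Divide
the support of $x$ into $J$ cubes, with $J$ a large multiple of $K$. Let
$\gamma_0=\gamma_*+h$ and $\alpha_0=\alpha_*+b$, where $h$ and $b$ have one
bump with a random coefficient in each cube. Smoothness allows bumps of height
$A=J^{-\zeta_\gamma}$ and $B=J^{-\zeta_\alpha}$. We compare the case where $h$
and $b$ have the same coefficients with the case where their coefficients are
independent. For $G=\hat\gamma-\gamma_*$ and $H=\tilde\alpha-\alpha_*$,
\[
\langle\hat\gamma-\gamma_0,\tilde\alpha-\alpha_0\rangle_n
=\langle G,H\rangle_n-\langle G,b\rangle_n-\langle h,H\rangle_n
+\langle h,b\rangle_n .
\]
The last term is of order $AB$ in the first case and is negligible in the
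second. The two middle terms are negligible in both, because following $J$
noisy coefficients would require an error of order $\sqrt{J/n}$. The remainder
can therefore be small only if $\langle G,H\rangle_n$ distinguishes the two
cases.

The size of this inner product does not rule that out, since $\rho^2$ can be
far larger than $AB$. Neither does its expectation, which could be determined
by rare events. We instead bound the information that it carries. Suppose the
first algorithm adds Gaussian noise to its vector of fitted values and sends
the result to the second. We can choose the noise so that the second algorithm
recovers $\langle G,H\rangle_n$ to within $AB$, while the message contains
information of order $\rho^4/(AB)^2$ about the outcomes.

The outcomes are related to $a_1,...,a_n$ only through the bump coefficients.
The signal to noise ratios in a cube are $nA^2/J$ and $nB^2/J$. Information
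about the outcomes shrinks by the product of these ratios when it is converted
to information about $a_1,...,a_n$. What remains is of order
\[
\frac{nA^2}{J}\cdot\frac{nB^2}{J}\cdot\frac{\rho^4}{(AB)^2}
=\left(\frac KJ\right)^2 .
\]
This is too little to distinguish the two cases, so the remainder must be of
order at least $\sqrt nAB$ in one of them.

\section{Separately Trained Estimators of Average Linear Functionals}

An observation is $z=(d,x,y,u)$. Here $d\in\{0,1\}$ indicates that the outcome
$y$ is observed, $x\in[0,1]^r$ is the regressor, and $u$ collects the other
variables. We set $x=0$ and $y=0$ when $d=0$. Let $\gamma_0(x)=E[y|d=1,x]$ and
\[
\beta_0=E[m(z,\gamma_0)],\qquad m(z,\gamma)=m(z,0)+m_1(z,\gamma),
\]
where $m_1$ is linear in $\gamma$ and does not depend on $y$. Write
$\|\gamma\|^2=\int_{[0,1]^r}\gamma(x)^2dx$. A function is H\"older of order
$s>0$ if it has $\lceil s\rceil-1$ continuous derivatives and those of the
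highest order are H\"older continuous with exponent $s-\lceil s\rceil+1$. The
model $\cP$ consists of the distributions that satisfy the following condition,
with constants that may depend on the distribution.

\state{Assumption 1}{i) $\Pr(d=1)>0$, and given $d=1$ the density of $x$ is
bounded and bounded away from zero on $[0,1]^r$; ii) $Var(y|d=1,x)$ is bounded
and $E[m(z,0)^2]<\infty$; iii) $E[m_1(z,\gamma)^2]\le C\|\gamma\|^2$ for all
$\gamma$; iv) $\gamma_0$ and the function $\alpha_0$ in equation (\ref{riesz})
are H\"older of orders $s_\gamma$ and $s_\alpha$.}

By i), iii), and the Riesz representation theorem there is $\alpha_0$ with
\begin{equation}
E[m_1(z,\gamma)]=E[d\,\alpha_0(x)\gamma(x)]\quad\text{whenever }
\|\gamma\|<\infty. \label{riesz}
\end{equation}
The influence function is
$\psi(z)=m(z,\gamma_0)-\beta_0+d\,\alpha_0(x)[y-\gamma_0(x)]$. It has finite
variance on $\cP$.

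For the expected conditional covariance, $d=1$, $u=a$, and
$m(z,\gamma)=a[y-\gamma(x)]$. For the missing data mean, $d$ is the response
indicator, $u=w$ is a covariate vector that is always observed, $x=dw$, and
$m(z,\gamma)=\gamma(w)$. There $\alpha_0(w)=1/\Pr(d=1|w)$.

We allow different first steps $\hat\gamma_i$ and $\tilde\alpha_i$ to be used
with each observation. The plug-in and doubly robust estimators are
\[
\hat\beta=\frac1n\sum_{i=1}^nm(z_i,\hat\gamma_i),\qquad
\tilde\beta=\hat\beta+\frac1n\sum_{i=1}^nd_i\tilde\alpha_i(x_i)
[y_i-\hat\gamma_i(x_i)].
\]
This includes single and double cross-fitting, leave one out estimation, and no
sample splitting. Let $X=(d_i,x_i)_{i\le n}$, $Y=(y_i)_{i\le n}$, and
$U=(u_i)_{i\le n}$. Let $V$ be any randomization that is independent of the
data, such as a choice of sample splits. All maps from data to estimates are
taken to be measurable.

\state{Assumption 2}{The first steps are separately trained:
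$\hat\gamma_1,...,\hat\gamma_n$ are determined by $(X,Y,V)$, and
$\tilde\alpha_1,...,\tilde\alpha_n$ are determined by $(X,U,V)$.}

For the conditional covariance this says that the regression of $y$ on $x$ does
not use $a$ and the regression of $a$ on $x$ does not use $y$. For missing data
it says that the outcome regression does not use the covariates of
nonrespondents and the weights do not use outcomes. The spline first steps of
Newey and Robins (2018) satisfy Assumption 2.

Let $N_{d,x}(h)^2=d\,h(x)^2+\|h\|^2$. We measure the first step errors by
\[
e_\gamma^2=\frac1n\sum_{i=1}^nN_{d_i,x_i}(\hat\gamma_i-\gamma_0)^2,\qquad
e_\alpha^2=\frac1n\sum_{i=1}^nd_i[\tilde\alpha_i(x_i)-\alpha_0(x_i)]^2 .
\]
Under cross-fitting with a fixed number of groups, the conditional Markov
inequality shows that any $O_p$ rate for the fitted functions in the norm
$\|\cdot\|$ is also a rate for these errors. Let
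\[
K_\gamma^o=n^{1/(1+2\zeta_\gamma)},\qquad K_\alpha^o=n^{1/(1+2\zeta_\alpha)} .
\]
We call $\hat\gamma$ \emph{rate optimal} if
$e_\gamma=O_p((K_\gamma^o/n)^{1/2})$ at every distribution in $\cP$, and
similarly for $\tilde\alpha$. These are the rates $n^{-s/(r+2s)}$ of Stone
(1982).

The richness condition says that $\alpha_0$ can be varied through the
conditional distribution of $u$. Given $p_0\in(0,1]$ and conditional
distributions $Q_b(\cdot|d,x)$ indexed by functions $b$, define $P_{\gamma,b}$
as follows. Let $\Pr(d=1)=p_0$. Given $d=1$, let $x$ be uniform and
$y=\gamma(x)+\varepsilon$. Let $u$ have distribution $Q_b(\cdot|d,x)$, and let
$\varepsilon$ be standard normal and independent of $(d,x,u)$. Write $\KL$ for
Kullback--Leibler divergence.

\state{Assumption 3}{There are $p_0$, $c_0>0$, $C$, a function $\bar\alpha$
that is H\"older of order $s_\alpha$, and a measurable family $Q_b$, indexed by
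the continuous $b$ with $\int b(x)dx=0$ and $\sup|b|\le c_0$, such that i)
equation (\ref{riesz}) holds under $P_{\gamma,b}$ with
$\alpha_0=\bar\alpha+b$; ii)
$\KL(Q_b(\cdot|d,x)\,\|\,Q_{b'}(\cdot|d,x))\le CN_{d,x}(b-b')^2$; iii)
$\int m_1(z,h)^2Q_b(du|d,x)\le CN_{d,x}(h)^2$ for all $h$; iv) $m(z,0)$ has
finite variance under $P_{\gamma,b}$ for bounded $\gamma$.}

Let $\cP_0$ be the set of $P_{\gamma,b}$ with $\gamma$ and $b$ H\"older of
orders $s_\gamma$ and $s_\alpha$. Then $\cP_0\subset\cP$. Our lower bounds use
only $\cP_0$. They therefore hold even if the distribution of $(d,x)$ is known
and the outcome errors are known to be normal.

Both examples satisfy Assumption 3 with $c_0=1/4$. For the conditional
covariance take $p_0=1$, $\bar\alpha=-1/2$, and $a$ binary with
$\Pr(a=1|x)=1/2-b(x)$. Bounding $\KL$ by the chi-square divergence gives ii)
with $C=6$, and iii) and iv) hold because $|a|\le1$. For missing data take
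$p_0=1/2$ and $\bar\alpha=2$. Let $w=x$ when $d=1$, and let $w$ have density
$1+b$ when $d=0$. Then $E[\gamma(w)]=\frac12\int(2+b)\gamma\,dx$, which is i).
The chi-square bound gives ii) with $C=2$, the bound $1+b\le2$ gives iii), and
$m(z,0)=0$.

The last condition describes the accuracies we consider.

\state{Assumption 4}{$K=K_n\to\infty$, $K\ln(K)/n\to0$, and
\[
K^{-\zeta_\gamma}+K^{-\zeta_\alpha}+\sqrt{K/n}
=o\big(\sqrt nK^{-\zeta_\gamma-\zeta_\alpha}\big).
\]}

The display says that the bias term dominates $\Delta_n^*(K)$. It follows from
the other two conditions whenever the bias term is bounded away from zero.

\section{The Plug-in Estimator}

We begin with the plug-in estimator, where only one first step is involved.

\state{Theorem 1}{Suppose that Assumptions 2--4 are satisfied and
$K\ge K_\gamma^o$. If at every distribution in $\cP_0$ we have
$e_\gamma=O_p(\sqrt{K/n})$ and $\hat\beta$ satisfies equation (\ref{rem}), then
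\[
\liminf_{n\to\infty}\Delta_n/\Delta_n^*(K)>0 .
\]}

Thus any faster rate fails at some distribution that does not vary with $n$.
When $s_\gamma>r/2$, Theorem 4 of Newey and Robins (2018) shows that the
cross-fit spline plug-in attains this bound in both examples, under their
regularity conditions. Taking $K=K_\gamma^o$ gives the following result.

\state{Corollary 2}{If Assumptions 2 and 3 are satisfied, $\hat\gamma$ is rate
optimal, and $s_\alpha<r/2$, then there is a distribution in $\cP_0$ at which
$\hat\beta$ is not root-n consistent.}

Newey and Robins (2018) arrive at the condition $s_\alpha>r/2$ when the number
of spline terms is chosen to minimize mean square error. Corollary 2 shows that
no other separately trained, rate optimal first step lowers this threshold,
however smooth $\gamma_0$ may be.

\section{The Doubly Robust Estimator}

Our main result is that a second first step of the same accuracy does not
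remove the bound.

\state{Theorem 3}{Suppose that Assumptions 2--4 are satisfied and
$K\ge\max\{K_\gamma^o,K_\alpha^o\}$. If at every distribution in $\cP_0$ we
have $e_\gamma+e_\alpha=O_p(\sqrt{K/n})$ and $\tilde\beta$ satisfies equation
(\ref{rem}), then
\[
\liminf_{n\to\infty}\Delta_n/\Delta_n^*(K)>0 .
\]
The same holds for $\tilde\beta+\hat c+\tilde c$, where $\hat c$ is any
function of $(X,Y,V)$ and $\tilde c$ is any function of $(X,U,V)$.}

The last statement allows arbitrary bias corrections that use the data of one
first step. It also covers the usual doubly robust estimator of the average
treatment effect, with a regression fitted in each arm. To see this, let the
untreated outcome be zero. The effect and its influence function are then those
of the missing data mean, and the untreated part of the estimator is a function
of $(X,U,V)$.

Theorem 3 involves only the less accurate of the two first steps. We next show
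that this cannot be improved, so that one first step may remain rate optimal.
The construction uses known devices. We use nested series spaces as in McGrath
and Mukherjee (2022). To allow an unknown regressor density we use a split
sample version of the Neumann series correction of Mukherjee, Newey, and Robins
(2017).

Fix $\epsilon>0$ and an integer $\bar q\ge4/\epsilon$. Partition the sample
into a fixed number $L\ge2$ of groups of about equal size. For each group,
divide the other observations into $2(\bar q+1)$ parts of about equal size.
Give $\bar q+1$ parts, numbered $0,...,\bar q$, to each first step. To estimate
$\gamma_0$, take the coarsest partition of $[0,1]^r$ into at least $K_\gamma$
equal dyadic cubes. Let $p(x)$ be a basis for the piecewise polynomials of
degree $\lceil\max\{s_\gamma,s_\alpha\}\rceil$ on this partition. Choose it to
be orthonormal for Lebesgue measure, with each element supported on one cube,
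and let $v(z)=d\,p(x)y$. To estimate $\alpha_0$, use $K_\alpha$ in place of
$K_\gamma$ and let $v(z)$ have elements $m_1(z,p_k)$. In either case let
$\hat\Sigma_q$ and $\hat v_q$ be the averages of $d\,p(x)p(x)^T$ and $v(z)$
over part $q$, and set
\[
\hat\delta_0=0,\qquad
\hat\delta_q=\hat\delta_{q-1}+\hat\Sigma_0^{-}
(\hat v_q-\hat\Sigma_q\hat\delta_{q-1}),\quad q=1,...,\bar q,
\]
where $\hat\Sigma_0^-$ is the Moore--Penrose inverse. The first step for the
group is $p(x)^T\hat\delta_{\bar q}$. These first steps are separately trained.

\state{Theorem 4}{If $K_\gamma\ge K_\gamma^o$, $K_\alpha\ge K_\alpha^o$, and
$K=\max\{K_\gamma,K_\alpha\}\le n^{1-\epsilon}$, then at every distribution in
$\cP$ these first steps have $e_\gamma=O_p(\sqrt{K_\gamma/n})$ and
$e_\alpha=O_p(\sqrt{K_\alpha/n})$, and $\tilde\beta$ satisfies equation
(\ref{rem}) with $\Delta_n=\Delta_n^*(K)$.}

Together the two theorems determine what can be done with rate optimal first
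steps.

\state{Corollary 5}{Suppose that Assumption 3 is satisfied, and consider the
doubly robust estimators with separately trained, rate optimal first steps. i)
One of them is root-n consistent throughout $\cP$ if and only if
$\max\{s_\gamma,s_\alpha\}\ge r/2$. ii) One of them has a remainder rate
$\Delta_n\to0$ on $\cP$ if and only if $\max\{s_\gamma,s_\alpha\}>r/2$. iii) If
$\max\{s_\gamma,s_\alpha\}<r/2$, the fastest rate at which one of them
converges to $\beta_0$ throughout $\cP$ is
\[
n^{-(s_\gamma+s_\alpha)/(r+2\min\{s_\gamma,s_\alpha\})}.
\]}

The next result gives the loss of accuracy that is needed to do better.

\state{Corollary 6}{Suppose that Assumptions 2 and 3 are satisfied and
$e_\gamma+e_\alpha=O_p(\rho_n)$ at every distribution in $\cP_0$. i) If
$\max\{s_\gamma,s_\alpha\}<r/2<s_\gamma+s_\alpha$ and
$\rho_n=o(n^{r/[4(s_\gamma+s_\alpha)]-1/2})$, then $\tilde\beta$ is not root-n
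consistent at some distribution in $\cP_0$. ii) If $s_\gamma+s_\alpha\le r/2$
and $\rho_n=1/\ln(n)$, then $\tilde\beta-\beta_0$ is not
$O_p(n^{-(s_\gamma+s_\alpha)/r})$ at some distribution in $\cP_0$.}

Theorem 4 with $K=n^{r/[2(s_\gamma+s_\alpha)]}$ shows that the exponent in i)
is exact. For example, let $s_\gamma=s_\alpha=2$ and $r=6$. Each nuisance
function can be estimated at the rate $n^{-1/5}$. If both are, and they are
trained separately, then $\tilde\beta$ converges no faster than $n^{-2/5}$.
Root-n consistency requires that the first steps not both converge faster than
$n^{-1/8}$.

Part ii) concerns low smoothness. With a known regressor density, McGrath and
Mukherjee (2022) and McClean et al. (2024) attain the faster minimax rate for
the conditional covariance by using first steps whose variance diverges. Part
ii) shows that separately trained first steps that converge at even the rate
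$1/\ln(n)$ could not be used instead.

In the conditional covariance example $a$ and $y$ are independent given $x$
throughout $\cP_0$. The negative results therefore hold in a correctly
specified partially linear model with coefficient zero. They apply to the
regression of one residual on the other, whose numerator is $\tilde\beta$ and
whose denominator converges to $E[Var(a|x)]>0$.

\section{Jointly Trained First Steps}

Theorem 3 is a statement about how the first steps are trained. Accuracy alone
is no obstacle, because a single intercept computed from all of the data
removes the bound.

\state{Theorem 7}{Suppose that
$\max\{s_\gamma,s_\alpha\}\le r/2<s_\gamma+s_\alpha$, and let
$K^*=n^{2/(1+2\zeta_\gamma+2\zeta_\alpha)}$. There are separately trained first
steps and a scalar $c_\gamma$, computed from all of the data, such that
$\hat\gamma_i+c_\gamma$ and $\tilde\alpha_i$ are rate optimal and the doubly
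robust estimator based on them has remainder rate $\Delta_n^*(K^*)\to0$ on
$\cP$.}

The intercept is chosen to reproduce an undersmoothed estimator, so this is an
example rather than a proposal. It is similar in spirit to the higher order
targeting of van der Laan, Wang, and van der Laan (2021).

Theorem 7 also shows the role of Assumption 3. For the weighted average
derivative, $m(z,\gamma)=\int\omega(x)\gamma(x)dx$ for a known $\omega$, and
there is no variable $u$. The function $\alpha_0$ is determined by the density
of $x$, so Assumption 3 fails. Here $c_\gamma$ is a function of $(X,Y,V)$, and
so the first steps in Theorem 7 are separately trained even after the intercept
is added. Thus Corollary 5 holds for two of the three examples of Newey and
Robins (2018) and fails for the third.

\section{Appendix}

We first give three lemmas, then prove the lower bounds, and then prove the
remaining results. Throughout, $C$ is a generic constant, $|\cdot|$ is the
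Euclidean norm, $\|\cdot\|_{op}$ is the operator norm, $I(\cdot\,;\cdot)$ is
mutual information, and $\cW$ is the quadratic Wasserstein distance.

Call a distribution $\nu$ on $\mathbb R^k$ strongly log-concave if it is
supported on a convex set and has density proportional to
$\exp\{-|t|^2/2-\varphi(t)\}$ there, with $\varphi$ convex. We use two known
inequalities. For such $\nu$, any $\Lambda$-Lipschitz function $f$, and any
distribution $\nu'$,
\begin{equation}
Var_\nu(f)\le\Lambda^2,\qquad \cW(\nu',\nu)^2\le2\KL(\nu'\|\nu). \label{slc}
\end{equation}
The first is due to Brascamp and Lieb (1976). The second is the inequality of
Talagrand (1996), as extended by Bobkov and Ledoux (2000). We also use joint
convexity of $\KL$, Pinsker's inequality, and the bound
\begin{equation}
I(M;Y)\le E[\KL(P_{M|Y}\|\nu')]\quad\text{for any fixed distribution }\nu'.
\label{radius}
\end{equation}

The first lemma is a version of the information bound of Russo and Zou (2016).

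\state{Lemma A1}{If $\theta$ has a strongly log-concave distribution $\nu$, $O$
is a random element, and $f(o,\cdot)$ is $\Lambda$-Lipschitz for each $o$, then
for $\bar f(o)=\int f(o,t)\nu(dt)$,
\[
E|f(O,\theta)-\bar f(O)|\le\Lambda\{1+\sqrt{2I(O;\theta)}\}.
\]}

Proof: The function $|f(o,\cdot)-\bar f(o)|$ is $\Lambda$-Lipschitz, and by
(\ref{slc}) its mean under $\nu$ is at most $\Lambda$. Let $\nu_o$ be the
distribution of $\theta$ given $O=o$. The mean under $\nu_o$ is then at most
$\Lambda+\Lambda\cW(\nu_o,\nu)\le\Lambda+\Lambda\sqrt{2\KL(\nu_o\|\nu)}$.
Average over $O$ and apply Jensen's inequality. \textit{Q.E.D.}

\bigskip
The second lemma is a strong data processing inequality. Transportation
inequalities were used for a similar purpose by Raginsky (2016) and Braverman
et al. (2016).

\state{Lemma A2}{Let $\theta$ have a strongly log-concave distribution and let
$Y=\Phi\theta+\varepsilon$, where $\|\Phi\|_{op}^2\le\eta_1$ and $\varepsilon$
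is standard normal and independent of $(\theta,U)$. Let $U$ given $\theta=t$
have distribution $Q_t$, with $\KL(Q_t\|Q_{t'})\le\eta_2|t-t'|^2$. If $M$ is
independent of $U$ given $Y$, then
\[
I(M;U)\le\lambda I(M;Y),\qquad\lambda=2\eta_1\eta_2(1+\eta_1).
\]}

Proof: Let $\nu_y$ be the distribution of $\theta$ given $Y=y$. These
distributions are strongly log-concave and form an exponential family with
natural parameter $\Phi^Ty$. The Hessian of the log normalizing constant is a
covariance matrix, which is at most the identity by (\ref{slc}). A Taylor
expansion gives $\KL(\nu_y\|\nu_{y'})\le|\Phi^T(y-y')|^2/2$. Applying
(\ref{slc}) again gives $\cW(\nu_y,\nu_{y'})^2\le\eta_1|y-y'|^2$.

The distribution of $U$ given $Y=y$ is $\bar Q_y=\int Q_t\,\nu_y(dt)$. By joint
convexity of $\KL$, applied with an optimal coupling of $\nu_y$ and $\nu_{y'}$,
\[
\KL(\bar Q_y\|\bar Q_{y'})\le\eta_2\cW(\nu_y,\nu_{y'})^2
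\le\eta_1\eta_2|y-y'|^2 .
\]

Next let $P'$ be any distribution with a density $f'$ relative to the
distribution $P_Y$ of $Y$. Reweight the distribution of $(\theta,\varepsilon)$
by $f'(\Phi\theta+\varepsilon)$. This gives $Y$ the distribution $P'$, and the
divergence from the original distribution is $\KL(P'\|P_Y)$. The original
distribution of $(\theta,\varepsilon)$ is strongly log-concave, and $Y$ is a
$\sqrt{1+\eta_1}$-Lipschitz function of $(\theta,\varepsilon)$. Hence
(\ref{slc}) gives $\cW(P',P_Y)^2\le2(1+\eta_1)\KL(P'\|P_Y)$. Using joint
convexity once more,
\[
\KL\Big(\int\bar Q_yP'(dy)\,\Big\|\,P_U\Big)\le\eta_1\eta_2\cW(P',P_Y)^2
\le\lambda\KL(P'\|P_Y).
\]
When $P'$ is the distribution of $Y$ given $M$, the mixture on the left is the
distribution of $U$ given $M$. Averaging over $M$ gives the conclusion.
\textit{Q.E.D.}

\bigskip
The third lemma shows that an inner product of short vectors cannot detect weak
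dependence. Let $\iota=\sqrt{-1}$.

\state{Lemma A3}{Let $E_1$ denote expectation for $(Y,U)$ as in Lemma A2, and
let $E_0$ denote expectation under the product of the marginal distributions.
Let $T=F_1(Y)+F_2(U)-G(Y)^TH(U)$, where $F_1$ and $F_2$ are real valued and the
vectors $G$ and $H$ have length at most $\rho$. Then for every $t>0$,
\[
|E_1e^{\iota tT}-E_0e^{\iota tT}|\le\sqrt{6\lambda(3+t^2\rho^4)} .
\]}

Proof: Let $\sigma=1/(t\rho)$. Given $(Y,U)$, draw $M=(M_0,M_1,M_2)$ with
independent components. Let $M_0$ be $N(G(Y),\sigma^2I)$, and let $M_1$ and
$M_2$ take the values $\pm1$ with means $\cos(tF_1(Y))$ and $\sin(tF_1(Y))$.
Apply (\ref{radius}) with $\nu'$ the product of $N(0,\sigma^2I)$ and two fair
signs. This gives $I(M;Y)\le t^2\rho^4/2+2\ln2$. Define
\[
\chi(M,U)=(M_1+\iota M_2)
\exp\{\iota tF_2(U)-\iota tM_0^TH(U)+t^2\sigma^2|H(U)|^2/2\}.
\]
Then $|\chi|\le\sqrt{2e}$, and the formula for the normal characteristic
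function gives $E[\chi(M,U)|Y,U]=e^{\iota tT}$. The divergence between the two
distributions of $(M,U)$ is $I(M;U)$. By Pinsker's inequality and Lemma A2,
\[
|E_1e^{\iota tT}-E_0e^{\iota tT}|\le\sqrt{2e}\sqrt{2I(M;U)}
\le\sqrt{2e\lambda(t^2\rho^4+4\ln2)} .
\]
The conclusion follows from $2e<6$ and $4\ln2<3$. \textit{Q.E.D.}

\bigskip
\textbf{Proof of Theorems 1 and 3:} Suppose that the conclusion fails. Then by
Assumption 4, $\Delta_n/(\sqrt nK^{-\zeta_\gamma-\zeta_\alpha})\to0$ along a
subsequence. To obtain a contradiction at a fixed distribution we use one prior
for all sample sizes, as in Ritov and Bickel (1990).

\medskip
\textit{Choice of scales.} For positive integers $j$ and $n$, let $J$ be the
smallest $r$th power of an integer with $J\ge jK_n$, and let
\[
A=c_02^{-j}J^{-\zeta_\gamma},\qquad B=c_02^{-j}J^{-\zeta_\alpha},\qquad
\rho=j^{-1/4}\sqrt{J/n}.
\]
For fixed $j$ the ratio $J/K_n$ is bounded. By Assumption 4, each of
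\begin{equation}
\frac{J\ln(J)}n,\qquad\frac1{\sqrt nA},\qquad\frac1{\sqrt nB},\qquad
\frac{\sqrt J}{nAB},\qquad\frac{\Delta_n}{\sqrt nAB} \label{small}
\end{equation}
then goes to zero along the subsequence. Choose $n_1<n_2<\cdots$ so that all
five are at most $1/j$ at $n=n_j$. From now on $n=n_j$ and limits are taken as
$j\to\infty$. We have $\sqrt{K/n}\le j^{-1/4}\rho$. Also $J\ge K_\gamma^o$
gives $A\le c_02^{-j}\sqrt{J/n}=o(\rho)$. In Theorem 3 the same bound holds for
$B$.

\medskip
\textit{The prior.} Fix a nonzero, infinitely differentiable $\phi$ with
support in $(0,1)^r$, $|\phi|\le1$, and $\int\phi\,dx=0$. At level $j$ divide
$[0,1]^r$ into $J$ equal cubes, and let $\phi_1,...,\phi_J$ be copies of $\phi$
with the argument rescaled to these cubes. For $t\in[-1,1]^J$ let
\[
h_t=A\sum_{k=1}^Jt_k\phi_k,\qquad b_t=B\sum_{k=1}^Jt_k\phi_k .
\]
Let $\nu$ be the standard normal distribution conditioned on $[-1,1]^J$. It is
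strongly log-concave, and its coordinates are i.i.d. with mean zero and a
variance $\sigma_0^2>0$. Independently at each level, draw a fair coin
$\kappa\in\{0,1\}$ and draw $\theta$ from $\nu$. Set $\tau=\theta$ if
$\kappa=1$, and draw $\tau$ independently from $\nu$ if $\kappa=0$. Let
$\gamma_0$ and $b$ be the sums over all levels of $h_\theta$ and $b_\tau$.

The level $j$ terms have H\"older norms, of orders $s_\gamma$ and $s_\alpha$,
at most $C2^{-j}$. Also $\sup|b|\le c_0$ and $\int b\,dx=0$. Hence every draw
gives $P_{\gamma_0,b}\in\cP_0$. Let $\Pr_0$ and $\Pr_1$ be the joint
distributions of the parameters and the data, given that the level $j$ coin is
0 or 1. The hypotheses hold at every draw, and each value of the coin has
probability $1/2$. By dominated convergence and (\ref{small}), under both
$\Pr_0$ and $\Pr_1$,
\begin{equation}
R_n/\sqrt n=o_p(AB),\qquad e_\gamma=o_p(\rho), \label{hyp}
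\end{equation}
and in Theorem 3 also $e_\alpha=o_p(\rho)$. All stochastic orders below hold
under both distributions.

\medskip
\textit{Conditioning.} Let $Z$ consist of $X$, $V$, and the draws at levels
other than $j$. It has the same distribution under $\Pr_0$ and $\Pr_1$, and it
is independent of the level $j$ variables $(\theta,\tau)$. Write
\[
\gamma_0=\gamma_*+h_\theta,\qquad b=b_*+b_\tau,\qquad
\alpha_*=\bar\alpha+b_*,
\]
so that $\gamma_*$, $b_*$, and $\alpha_*$ are functions of $Z$.

By the Chernoff bound, the probability that a given cube contains more than
$3n/J$ of the $x_i$ with $d_i=1$ is at most $e^{-n/J}$. Since
$Je^{-n/J}\to0$, we may restrict attention to the values of $Z$ for which no
cube does. For an array of functions $G=(G_1,...,G_n)$ let
$\|G\|_n^2=n^{-1}\sum_iN_{d_i,x_i}(G_i)^2$, and treat a single function as a
constant array. The bumps have disjoint supports, so
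\begin{equation}
\|h_t-h_{t'}\|_n\le2AJ^{-1/2}|t-t'|,\qquad
\|b_t-b_{t'}\|_n\le2BJ^{-1/2}|t-t'| . \label{lip}
\end{equation}

Given $Z$, identify $Y$ with the vector of $y_i-\gamma_*(x_i)$ for $d_i=1$. It
has the form $\Phi\theta+\varepsilon$. By (\ref{lip}) and Assumption 3 ii),
under $\Pr_1$ the pair $(Y,U)$ satisfies the conditions of Lemma A2 given $Z$,
with
\[
\eta_1=4nA^2/J,\qquad\eta_2=CnB^2/J .
\]
Under $\Pr_0$ it has the product of the same conditional marginal
distributions. Apply (\ref{radius}) with the distributions of $Y$ and $U$ at
$t=0$, and use $|\theta|^2\le J$. Conditional on $Z$ this gives
\begin{equation}
I(Y;\tau)\le CnA^2,\qquad I(U;\theta)\le CnB^2 \label{info}
\end{equation}
under $\Pr_1$. Both informations are zero under $\Pr_0$.

\medskip
\textit{Decomposition.} Let $G_i=\hat\gamma_i-\gamma_*$ and
$H_i=\tilde\alpha_i(x_i)-\alpha_*(x_i)$. By Assumption 2, $G$ is a function of
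$(Z,Y)$ and $H$ is a function of $(Z,U)$. For $d_i=1$ we have
$y_i-\hat\gamma_i(x_i)=\varepsilon_i+h_\theta(x_i)-G_i(x_i)$. Substituting in
the estimator of Theorem 3 gives
\begin{equation}
R_n/\sqrt n=T_1+T_2-T_3-T_4-\frac1n\sum_id_i\alpha_*(x_i)G_i(x_i)
+\hat c+\tilde c, \label{dr}
\end{equation}
where
\begin{align*}
T_1&=\frac1n\sum_im_1(z_i,G_i),\qquad
T_2=\frac1n\sum_id_iH_i[h_\theta(x_i)+\varepsilon_i],\qquad
T_3=\frac1n\sum_id_iG_i(x_i)H_i,\\
T_4&=\frac1n\sum_i\{m_1(z_i,h_\theta)-d_i\alpha_*(x_i)h_\theta(x_i)
+d_ib_\tau(x_i)\varepsilon_i\}.
\end{align*}
For the plug-in estimator the corresponding identity is
\begin{equation}
R_n/\sqrt n=T_1-T_4-\frac1n\sum_id_i\alpha_*(x_i)[y_i-\gamma_*(x_i)].
\label{pl}
\end{equation}

We have $\|G\|_n\le e_\gamma+2A=o_p(\rho)$. In Theorem 3 we also have
$(n^{-1}\sum_id_iH_i^2)^{1/2}\le e_\alpha+B=o_p(\rho)$. Replace $G$ or $H$ by
zero whenever its norm exceeds $\rho$. They remain functions of $(Z,Y)$ and
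$(Z,U)$, and the identities hold with probability approaching one.

Given the parameters, $T_4$ is an i.i.d. average. By (\ref{riesz}) its mean is
$p_0\int h_\theta b_\tau\,dx=p_0\|\phi\|^2AB\,\theta^T\tau/J$. By Assumption 3
iii) its variance is at most $C(A^2+B^2)/n$, which is $o(A^2B^2)$ by
(\ref{small}). Since $J\to\infty$, the law of large numbers gives
\begin{equation}
T_4=\kappa\mu+o_p(AB)\text{ under }{\Pr}_\kappa,\qquad
\mu=p_0\|\phi\|^2\sigma_0^2AB . \label{t4}
\end{equation}

For $T_1$ define
\[
f(Z,Y,t)=\frac1n\sum_i\int m_1((d_i,x_i,y_i,u),G_i)\,
Q_{b_*+b_t}(du|d_i,x_i).
\]
Given $(Z,Y,\theta,\tau)$ the $u_i$ are independent. Hence $T_1$ has
conditional mean $f(Z,Y,\tau)$, and its conditional variance is at most
$C\rho^2/n$ by Assumption 3 iii). Here
$\rho/\sqrt n\le\sqrt J/n=o(AB)$. For any distributions $Q,Q'$ and function
$g$, the Cauchy--Schwarz inequality and the bound of squared Hellinger distance
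by $\KL$ give
\[
\Big|\int g\,dQ-\int g\,dQ'\Big|^2\le2\KL(Q\|Q')\int g^2\,d(Q+Q').
\]
Apply this to each summand of $f$. By Assumption 3 and (\ref{lip}),
\[
|f(Z,Y,t)-f(Z,Y,t')|\le C\|G\|_n\|b_t-b_{t'}\|_n\le C\rho BJ^{-1/2}|t-t'| .
\]
Let $\bar f(Z,Y)=\int f(Z,Y,t)\nu(dt)$. By Lemma A1 and (\ref{info}), the mean
of $|f(Z,Y,\tau)-\bar f(Z,Y)|$ given $Z$ is at most
\[
C\rho BJ^{-1/2}(1+\sqrt nA)=Cj^{-1/4}AB\{1+1/(\sqrt nA)\}=o(AB).
\]
Therefore
\begin{equation}
T_1=\bar f(Z,Y)+o_p(AB). \label{t1}
\end{equation}

\medskip
\textit{The plug-in estimator.} By (\ref{hyp}), (\ref{pl}), (\ref{t4}), and
(\ref{t1}), there is a function $F_1(Z,Y)$ such that $F_1/\mu$ converges in
probability to $\kappa$ under $\Pr_\kappa$. But $(Z,Y)$ has the same
distribution under $\Pr_0$ and $\Pr_1$. This contradiction proves Theorem 1.

\medskip
\textit{The doubly robust estimator.} The $\varepsilon_i$ are independent of
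$(Z,U)$, so $n^{-1}\sum_id_iH_i\varepsilon_i=O_p(\rho/\sqrt n)=o_p(AB)$. The
function $t\mapsto n^{-1}\sum_id_iH_ih_t(x_i)$ has mean zero under $\nu$, and
it is $2\rho AJ^{-1/2}$-Lipschitz by (\ref{lip}). By Lemma A1 and (\ref{info}),
its value at $\theta$ is $O_p(\rho AJ^{-1/2}(1+\sqrt nB))=o_p(AB)$. Hence
$T_2=o_p(AB)$.

It now follows from (\ref{hyp}), (\ref{dr}), (\ref{t4}), and (\ref{t1}) that
there is a function $F_1(Z,Y)$ such that, for
\[
T=F_1(Z,Y)+\tilde c-T_3,
\]
$T/\mu$ converges in probability to $\kappa$ under $\Pr_\kappa$. The mean of
$e^{\iota\pi T/\mu}$ therefore converges to $1$ under $\Pr_0$ and to $-1$ under
$\Pr_1$.

On the other hand, $T_3$ is the inner product of the vectors with elements
$d_iG_i(x_i)/\sqrt n$ and $d_iH_i/\sqrt n$. Each has length at most $\rho$, so
Lemma A3 applies given $Z$, with $t=\pi/\mu$. Since $\eta_1\to0$ and
$\eta_2\to0$, we have $\lambda\to0$ and
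\[
\lambda t^2\rho^4\le C\,\frac{n^2A^2B^2}{J^2}\cdot\frac{\rho^4}{A^2B^2}
=\frac Cj\longrightarrow0 .
\]
After averaging over $Z$, the difference between the two means goes to zero.
This contradiction proves Theorem 3. \textit{Q.E.D.}

\bigskip
\textbf{Proof of Corollary 2:} For $K=K_\gamma^o$ we have
$\sqrt nK^{-\zeta_\gamma-\zeta_\alpha}=K^{1/2-\zeta_\alpha}\to\infty$, so
Assumption 4 holds. Since $\psi$ has finite variance, root-n consistency
throughout $\cP_0$ would give (\ref{rem}) with $\Delta_n=1$. This contradicts
Theorem 1. \textit{Q.E.D.}

\bigskip
\textbf{Proof of Theorem 4:} It suffices to consider one group. Let
$\langle f,g\rangle=E[d\,f(x)g(x)]$, whose norm is equivalent to $\|\cdot\|$.
Consider either first step. Let $f_0$ be its target, $\zeta$ the corresponding
exponent, and $k$ the corresponding one of $K_\gamma$ and $K_\alpha$. Let $\Pi$
be the projection on the span of $p$ in this inner product, and write
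$\Pi f_0=p^T\delta$.

The matrix $\Sigma=E[d\,p(x)p(x)^T]$ is block diagonal, with blocks of fixed
size and eigenvalues bounded and bounded away from zero. Also
$|p(x)|^2\le Ck$. By Assumption 1, $E[v(z)]=\Sigma\delta$ and
$E[v(z)v(z)^T]\le CI$. Norms are equivalent on polynomials of fixed degree, so
$\Pi$ is bounded in the supremum norm uniformly in $k$. A Taylor expansion on
each cube then gives $\sup|f_0-\Pi f_0|\le Ck^{-\zeta}$. Each block of $\delta$
has length at most $Ck^{-1/2}$, and $|\delta|\le C$.

Let $\Gamma=I-\hat\Sigma_0^-\Sigma$. Bernstein's inequality and a union bound
over the $O(k)$ nonzero entries give
$\|\hat\Sigma_0-\Sigma\|_{op}=O_p(\sqrt{k\ln(k)/n})$. Hence, with probability
approaching one, $\|\Gamma\|_{op}\le n^{-\epsilon/4}$ and
$\|\hat\Sigma_0^-\|_{op}\le C$ for both first steps. We work on this event, and
all moments below are conditional on the two parts numbered 0. We have
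\[
\hat\delta_q-\delta=\Gamma(\hat\delta_{q-1}-\delta)+\hat\Sigma_0^-\xi_q,\qquad
\xi_q=\hat v_q-\hat\Sigma_q\hat\delta_{q-1}-\Sigma(\delta-\hat\delta_{q-1}),
\]
where $\xi_q$ has mean zero given the earlier parts. Thus
$E[\hat\delta_q]=(I-\Gamma^q)\delta$. Since $\Gamma$ is block diagonal,
$\sup_x|p(x)^TE[\hat\delta_q]|\le C$.

We show by induction that $Var(\hat\delta_q)\le(C/n)I$ for $q\le\bar q$. This
is clear for $q=0$. If it holds for $q-1$, then
$\sup_xE[\{p(x)^T\hat\delta_{q-1}\}^2]\le C+Ck/n\le C$, and so
\[
E[\xi_q\xi_q^T]\le\frac Cn\Big(E[v(z)v(z)^T]
+\int p(x)p(x)^TE[\{p(x)^T\hat\delta_{q-1}\}^2]\,dx\Big)\le\frac CnI .
\]
The claim for $q$ follows, because $\xi_q$ is uncorrelated with
$\hat\delta_{q-1}$.

Let $D=p^T\hat\delta_{\bar q}-f_0$ and $\bar D=E[D]$. Note that
$|\Gamma^{\bar q}\delta|\le C/n$ and $k^{-2\zeta}\le k/n$. Using Bessel's
inequality for the last bound, we obtain, for any nonrandom $g$,
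\begin{equation}
\|\bar D+(I-\Pi)f_0\|\le\frac Cn,\quad
\sup_xE[D(x)^2]\le\frac{Ck}n,\quad
E[\langle D-\bar D,g\rangle^2]\le\frac{C\|g\|^2}n . \label{first}
\end{equation}
The group is independent of the observations used in its first steps, so the
second bound gives the stated rates for $e_\gamma$ and $e_\alpha$.

Now attach subscripts $\gamma$ and $\alpha$ to these objects. The contribution
of the group to $R_n$ is $n^{-1/2}$ times the sum over the group of
\[
m_1(z_i,D_\gamma)-d_i\alpha_0(x_i)D_\gamma(x_i)
+d_iD_\alpha(x_i)[y_i-\gamma_0(x_i)]-d_iD_\gamma(x_i)D_\alpha(x_i).
\]
Given the first steps these terms are i.i.d. Their mean is
$-\langle D_\gamma,D_\alpha\rangle$ and their variance is at most
$C(\|D_\gamma\|^2+\|D_\alpha\|^2+\|D_\gamma D_\alpha\|^2)$. The two first steps
are independent, so by (\ref{first}) this bound has expectation at most $CK/n$.
The contribution is therefore
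$O_p(\sqrt n|\langle D_\gamma,D_\alpha\rangle|+\sqrt{K/n})$. Next,
\[
\langle D_\gamma,D_\alpha\rangle=\langle\bar D_\gamma,\bar D_\alpha\rangle
+\langle D_\gamma-\bar D_\gamma,D_\alpha\rangle
+\langle\bar D_\gamma,D_\alpha-\bar D_\alpha\rangle .
\]
By independence and (\ref{first}), the last two terms are $O_p(\sqrt K/n)$. The
two series spaces are nested, so $(I-\Pi_\gamma)(I-\Pi_\alpha)=I-\Pi_K$, where
$\Pi_K$ is the projection on the larger space. Hence
\[
\langle\bar D_\gamma,\bar D_\alpha\rangle
=\langle(I-\Pi_K)\gamma_0,(I-\Pi_K)\alpha_0\rangle+O(1/n)
=O(K^{-\zeta_\gamma-\zeta_\alpha}+1/n).
\]
Summing over the groups gives the conclusion. \textit{Q.E.D.}

\bigskip
\textbf{Proof of Corollary 5:} Let $K=\max\{K_\gamma^o,K_\alpha^o\}$. Then
\[
\sqrt nK^{-\zeta_\gamma-\zeta_\alpha}=K^{1/2-\max\{\zeta_\gamma,\zeta_\alpha\}},
\]
and the other terms of $\Delta_n^*(K)$ go to zero. Theorem 4 with
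$K_\gamma=K_\gamma^o$, $K_\alpha=K_\alpha^o$, and $\epsilon$ small gives
sufficiency in i) and ii), and it attains the rate
$K^{-\zeta_\gamma-\zeta_\alpha}$ in iii). If
$\max\{\zeta_\gamma,\zeta_\alpha\}\le1/2$, then Assumption 4 holds and Theorem
3 applies. This gives necessity in ii). Convergence of $\tilde\beta$ at a rate
$\epsilon_n$ implies (\ref{rem}) with $\Delta_n=1+\sqrt n\epsilon_n$, so
Theorem 3 also gives necessity in i) and the lower bound in iii).
\textit{Q.E.D.}

\bigskip
\textbf{Proof of Corollary 6:} For i) let
$K=\max\{n\rho_n^2,K_\gamma^o,K_\alpha^o\}$. Then
$K=o(n^{1/[2(\zeta_\gamma+\zeta_\alpha)]})$, and this exponent is less than
one. Hence Assumption 4 holds and $\Delta_n^*(K)\to\infty$, so Theorem 3 rules
out $\Delta_n=1$. For ii) let $K=n/[\ln(n)]^2$. The bias term is
$n^{1/2-\zeta_\gamma-\zeta_\alpha}[\ln(n)]^{2(\zeta_\gamma+\zeta_\alpha)}$,
which diverges, so Assumption 4 holds. Theorem 3 rules out
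$\Delta_n=1+n^{1/2-\zeta_\gamma-\zeta_\alpha}$. \textit{Q.E.D.}

\bigskip
\textbf{Proof of Theorem 7:} Let $\rho_\gamma=(K_\gamma^o/n)^{1/2}$ and
$\rho_\alpha=(K_\alpha^o/n)^{1/2}$. Both are at least $n^{-1/4}$. Let
$\tilde\beta$, with first steps $\hat\gamma_i$ and $\tilde\alpha_i$, be the
estimator of Theorem 4 for $K_\gamma=K_\gamma^o$ and $K_\alpha=K_\alpha^o$. Its
remainder is $O_p(\sqrt n\rho_\gamma\rho_\alpha)$. The smoothness conditions
give $\max\{K_\gamma^o,K_\alpha^o\}\le K^*\le n^{1-\epsilon}$ for some
$\epsilon>0$. Let $\check\beta$ be the estimator of Theorem 4 for
$K_\gamma=K_\alpha=K^*$. Its remainder rate is $\Delta_n^*(K^*)\to0$. Hence
$\check\beta-\tilde\beta=O_p(\rho_\gamma\rho_\alpha)$.

Let $\bar d=n^{-1}\sum_id_i$ and
\begin{align*}
S_1&=\frac1n\sum_i[m_1(z_i,1)-d_i\tilde\alpha_i(x_i)]=O_p(\rho_\alpha),\\
S_2&=\frac1n\sum_id_i[y_i-\hat\gamma_i(x_i)]=O_p(\rho_\gamma).
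\end{align*}
The doubly robust estimator based on $\hat\gamma_i+c_\gamma$ and
$\tilde\alpha_i+c_\alpha$ equals
$\tilde\beta+c_\alpha S_2+c_\gamma(S_1-c_\alpha\bar d)$. When $\bar d>0$,
choose
\[
c_\alpha=(S_1-\rho_\alpha)/\bar d=O_p(\rho_\alpha),\qquad
c_\gamma=(\check\beta-\tilde\beta-c_\alpha S_2)/\rho_\alpha=O_p(\rho_\gamma),
\]
and otherwise set both to zero. The shifted first steps are rate optimal, and
the estimator equals $\check\beta$ with probability approaching one. Since
$c_\alpha$ is a function of $(X,U,V)$, it can be absorbed in $\tilde\alpha_i$.
\textit{Q.E.D.}

\bigskip
\setlength{\parindent}{-.5cm}\setlength{\parskip}{.1cm}
\begin{center}\textbf{REFERENCES}\end{center}

\textsc{Ahlswede, R. and I. Csisz\'ar} (1986): ``Hypothesis Testing with
Communication Constraints,'' \textit{IEEE Transactions on Information Theory}
32, 533--542.

\textsc{Balakrishnan, S., E.H. Kennedy, and L. Wasserman} (2023): ``The
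Fundamental Limits of Structure-Agnostic Functional Estimation,''
arXiv:2305.04116.

\textsc{Bickel, P.J. and Y. Ritov} (2003): ``Nonparametric Estimators Which Can
Be `Plugged-In','' \textit{Annals of Statistics} 31, 1033--1053.

\textsc{Bobkov, S.G. and M. Ledoux} (2000): ``From Brunn--Minkowski to
Brascamp--Lieb and to Logarithmic Sobolev Inequalities,'' \textit{Geometric and
Functional Analysis} 10, 1028--1052.

\textsc{Brascamp, H.J. and E.H. Lieb} (1976): ``On Extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler Theorems, Including Inequalities for
Log Concave Functions, and with an Application to the Diffusion Equation,''
\textit{Journal of Functional Analysis} 22, 366--389.

\textsc{Braverman, M., A. Garg, T. Ma, H.L. Nguyen, and D.P. Woodruff} (2016):
``Communication Lower Bounds for Statistical Estimation Problems via a
Distributed Data Processing Inequality,'' \textit{Proceedings of the 48th ACM
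Symposium on Theory of Computing}.

\textsc{Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W.K.
Newey, and J.M. Robins} (2018): ``Double/Debiased Machine Learning for
Treatment and Structural Parameters,'' \textit{Econometrics Journal} 21,
C1--C68.

\textsc{Derumigny, A. and J. Schmidt-Hieber} (2023): ``On Lower Bounds for the
Bias-Variance Trade-Off,'' \textit{Annals of Statistics} 51, 1510--1533.

\textsc{Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz} (2019):
``Communication Complexity of Estimating Correlations,'' arXiv:1901.09100.

\textsc{Jin, J. and V. Syrgkanis} (2024): ``Structure-Agnostic Optimality of
Doubly Robust Learning for Treatment Effect Estimation,'' arXiv:2402.14264.

\textsc{Kremer, I., N. Nisan, and D. Ron} (1999): ``On Randomized One-Round
Communication Complexity,'' \textit{Computational Complexity} 8, 21--49.

\textsc{McClean, A., S. Balakrishnan, E.H. Kennedy, and L. Wasserman} (2024):
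``Double Cross-Fit Doubly Robust Estimators: Beyond Series Regression,''
arXiv:2403.15175.

\textsc{McGrath, S. and R. Mukherjee} (2022): ``Nuisance Function Tuning and
Sample Splitting for Optimally Estimating a Doubly Robust Functional,''
arXiv:2212.14857.

\textsc{McGrath, S., D. Mukherjee, R. Mukherjee, and Z.J. Wang} (2025):
``Optimal Nuisance Function Tuning for Estimating a Doubly Robust Functional
under Proportional Asymptotics,'' arXiv:2509.25536.

\textsc{Mukherjee, R., W.K. Newey, and J.M. Robins} (2017): ``Semiparametric
Efficient Empirical Higher Order Influence Function Estimators,''
arXiv:1705.07577; later versions with L. Liu.

\textsc{Newey, W.K. and J.M. Robins} (2018): ``Cross-Fitting and Fast Remainder
Rates for Semiparametric Estimation,'' arXiv:1801.09138.

\textsc{Raginsky, M.} (2016): ``Strong Data Processing Inequalities and
$\Phi$-Sobolev Inequalities for Discrete Channels,'' \textit{IEEE Transactions
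on Information Theory} 62, 3355--3389.

\textsc{Ritov, Y. and P.J. Bickel} (1990): ``Achieving Information Bounds in
Non and Semiparametric Models,'' \textit{Annals of Statistics} 18, 925--938.

\textsc{Robins, J.M., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart}
(2009): ``Semiparametric Minimax Rates,'' \textit{Electronic Journal of
Statistics} 3, 1305--1321.

\textsc{Russo, D. and J. Zou} (2016): ``Controlling Bias in Adaptive Data
Analysis Using Information Theory,'' \textit{Proceedings of the 19th
International Conference on Artificial Intelligence and Statistics}.

\textsc{Stone, C.J.} (1982): ``Optimal Global Rates of Convergence for
Nonparametric Regression,'' \textit{Annals of Statistics} 10, 1040--1053.

\textsc{Talagrand, M.} (1996): ``Transportation Cost for Gaussian and Other
Product Measures,'' \textit{Geometric and Functional Analysis} 6, 587--600.

\textsc{van der Laan, M., Z. Wang, and L. van der Laan} (2021): ``Higher Order
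Targeted Maximum Likelihood Estimation,'' arXiv:2101.06290.

\end{document}
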